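\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\avg}{avg}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Move}{\mathrm{Move}}
\newcommand{\guard}[1]{[\![#1]\!]}

\begin{document}

\begin{center}
{\Large Undecidability of the Threshold Problem for}\\
{\Large Maximal Time- and Cost-Bounded Reachability}\\
{\Large on Continuous-Time Markov Decision Processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we study the exact comparison of maximal cost-bounded reachability probability with a rational threshold. Fu showed that on a continuous-time Markov decision process (CTMDP) this probability can be approximated to any precision, in every dimension. We prove that exact comparison is impossible already in dimension two: it is undecidable whether the maximal probability of reaching a target within time $3$ and cost $2$ is greater than $\frac12$, and likewise whether it is equal to or less than $\frac12$. This holds for early and for late schedulers. It holds even for CTMDPs with a bounded number of states and actions, in which all rates are rational, all exit rates are $1$, and each state has unit-cost $0$ or $1$. The proof has three parts. Firstly, we embed a class of nonlinear integral equations exactly into CTMDPs. Secondly, we cancel the exponential offset that the embedding creates. Thirdly, we simulate two-counter machines by such equations.
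\end{abstract}

\section{Introduction}

A continuous-time Markov decision process (CTMDP) describes a system in which a scheduler picks actions, while chance supplies exponentially distributed delays and successor states. An \emph{early} scheduler commits to an action on entering a state, and a \emph{late} scheduler does so on leaving it. If states incur cost at constant rates, a basic question of dependability analysis is whether a task can be finished before a deadline and within a cost budget, with probability above a given threshold.

For a deadline alone, much is known. On Markov chains the threshold problem is decidable, by the work of Aziz \emph{et al.}~\cite{ASSB}. On CTMDPs, Rabe and Schewe~\cite{RS} showed that an optimal scheduler needs only finitely many switching times. Majumdar, Salamati and Soudjani~\cite{MSS} used this structure to decide the (strict) threshold problem, subject to Schanuel's conjecture. They also reduced the bounded continuous Skolem problem to the existence of an optimal stationary scheduler.

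Cost bounds were studied by Baier \emph{et al.}~\cite{BHHK} and, in arbitrary dimension, by Fu~\cite{Fu}. Fu characterized the maximal probability by integral equations and gave an approximation algorithm for both classes of schedulers. Running this algorithm with increasing precision settles the threshold problem unless the probability equals the threshold. To our knowledge, it has not been determined whether this last case can be recognized. Undecidability is known for richer models, such as priced probabilistic timed automata~\cite{BCJ} and stochastic timed games~\cite{BF}. For the latter it persists over bounded time~\cite{ABKMT}, as it does for several classes of hybrid automata~\cite{BDGORW}. These proofs rely on guards that test continuous variables. A CTMDP can neither test nor reset its accumulated costs.

\textbf{Our Contribution.} We prove that the threshold problem is undecidable for one time bound and one cost bound. For each two-counter machine $\mathcal{A}$ and each of the two classes of schedulers, we compute from an input $m$ a CTMDP whose maximal probability of reaching the target within time $3$ and cost $2$ is
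\[
>\tfrac12\ \text{ if $\mathcal{A}$ accepts $m$},\qquad
<\tfrac12\ \text{ if $\mathcal{A}$ rejects $m$},\qquad
=\tfrac12\ \text{ otherwise}.
\]
The numbers of states and actions are bounded independently of $m$. All rates are rational, all exit rates are $1$, and each state has unit-cost $0$ or $1$. Thus the cost is simply the total time spent in a set of states, such as the downtime of a system. Consequently Fu's algorithm cannot be improved to an exact one, and no computable precision suffices to separate the probability from $\frac12$. With only one bound, or only one value of the unit-cost, we would be back at the time-bounded problem of~\cite{MSS}.

The main difficulty is that an infinite computation must contribute exactly nothing to the probability. We therefore store the computation in the \emph{supports} of small perturbations of a known reference function, and we read it through an expression that vanishes identically unless the machine halts. The reference value is a combination of powers of $e$. We turn it into $\frac12$ with a cost-free gadget whose optimal switching time is transcendental.

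Several ingredients have precedents. Representing signed quantities relative to a probabilistic offset is standard; see~\cite{AAOW,MSS} for linear systems and~\cite{BKNPS} for systems with maxima. The encoding of configurations by single integers is due to Minsky~\cite{Minsky} and Conway~\cite{Conway}. Simulations with open intervals in place of exact values appear in~\cite{HR}, and computation by signals that bounce towards an accumulation point appears in~\cite{DL}.

\textbf{Structure of The Paper.} Section 2 recalls the model. Section 3 embeds systems of integral equations into CTMDPs, and Section 4 removes the offset. Section 5 builds guards from such equations, and Section 6 uses them to simulate two-counter machines. Section 7 derives the undecidability results, and Section 8 concludes. The routine proofs for Sections 2 and 3 are in the appendix.

\section{Continuous-Time Markov Decision Processes}\label{sec:model}

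We write $z_+:=\max\{z,0\}$ and $z_-:=\max\{-z,0\}$, and $\avg$ denotes the arithmetic mean. All polynomials, linear combinations and convex combinations have rational coefficients, and all vector spaces are over $\mathbb{Q}$.

\subsection{The Model}

We need only the following subclass of the locally-uniform CTMDPs of~\cite{Fu}.

\begin{definition}
A \emph{simple CTMDP} has a finite set $L$ of states and a target set $G\subseteq L$. Each state $s$ has a \emph{unit-cost} $w(s)\in\{0,1\}$ and a finite non-empty set $\mathrm{En}(s)$ of actions. Each $a\in\mathrm{En}(s)$ has a rational probability distribution $\mathbf{P}(s,a,\cdot)$ on $L$. The \emph{type} of $s$ is $1+w(s)$.
\end{definition}

The process stays in $s$ for an exponentially distributed time of rate $1$ and pays $w(s)$ per time unit. It then moves according to the chosen action. In the notation of~\cite{Fu}, the rate matrix is $\mathbf{P}$ and the unit-cost vector of $s$ is $(1,w(s))$. We denote by $\mathrm{prob}^{\mathrm{e},\max}_G(s,(t,c))$ the supremum, over measurable early schedulers, of the probability of reaching $G$ from $s$ within time $t$ and cost $c$. For late schedulers we write $\mathrm{prob}^{\mathrm{l},\max}_G(s,(t,c))$.

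\begin{theorem}[Fu {\cite[Sections 5 and 8]{Fu}}]\label{thm:fu}
The functions $V_s:=\mathrm{prob}^{\mathrm{e},\max}_G(s,\cdot)$ are continuous on $\mathbb{R}^2_{\ge0}$. They equal $1$ for $s\in G$, and for $s\notin G$
\[
V_s(t,c)=\max_{a\in\mathrm{En}(s)}\int_0^{t'}e^{-\tau}\sum_{s'\in L}\mathbf{P}(s,a,s')\,V_{s'}(t-\tau,c-w(s)\tau)\,\mathrm{d}\tau ,
\]
where $t'=t$ if $w(s)=0$ and $t'=\min\{t,c\}$ otherwise. The same holds for late schedulers, with the maximum inside the integral. For integer bounds, both probabilities can be computed to any given precision.
\end{theorem}

On $t\le3$ the right-hand sides are contractions in the supremum norm, with factor $1-e^{-3}$. So the equations have a unique bounded continuous solution there.

\subsection{Failure Functions}

Until Section~\ref{sec:late} we consider early schedulers only. Let $\Omega:=[0,1]\times[0,2]$. The \emph{failure function} of a state $s$ is
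\[
F_s(x,y):=e^{x+y}\bigl(1-V_s(x+y,y)\bigr),\qquad (x,y)\in\Omega .
\]
Thus $0\le F_s\le e^{x+y}$ and $V_s(3,2)=1-e^{-3}F_s(1,2)$. For continuous $H:\Omega\to\mathbb{R}$ define
\begin{align*}
I_1H(x,y)&:=\int_0^xH(x',y)\,\mathrm{d}x'+\int_0^yH(0,y')\,\mathrm{d}y', & T_1H&:=1+I_1H,\\
I_2H(x,y)&:=\int_0^yH(x,y')\,\mathrm{d}y', & T_2H&:=e^x+I_2H.
\end{align*}
Cost never exceeds time, so $V_s(t,c)=V_s(t,t)$ for $c\ge t$. Theorem~\ref{thm:fu} therefore says that $F_s=0$ for $s\in G$, and
\begin{equation}\label{eq:bellman}
F_s=\min_{a\in\mathrm{En}(s)}T_\sigma\Bigl(\sum_{s'}\mathbf{P}(s,a,s')F_{s'}\Bigr)
\qquad\text{for $s\notin G$ of type $\sigma$.}
\end{equation}
Both $T_\sigma$ are affine, and both are contractions for the norm $\|H\|:=\sup|H|e^{-x-y}$. They commute, because $T_1T_2H$ and $T_2T_1H$ both equal
\[
e^x+y+\int_0^x\!\!\int_0^yH(x',y')\,\mathrm{d}y'\mathrm{d}x'+\int_0^y(y-y')H(0,y')\,\mathrm{d}y'.
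\]

Let $\cF_\sigma$ be the set of failure functions of non-target states of type $\sigma$, over all simple CTMDPs. Let $\cF$ be the set of convex combinations of members of $\{0\}\cup\cF_1\cup\cF_2$.

\begin{lemma}\label{lem:closure}
Let $\sigma\in\{1,2\}$.
\begin{enumerate}\itemsep1pt
\item[(i)] The set $T_\sigma\cF$ is convex. Each of its members is the failure function of a non-target state of type $\sigma$ with a single action.
\item[(ii)] $\cF_\sigma$ is closed under minima and convex combinations.
\item[(iii)] For $H\in\cF$ and rational $\lambda\in[0,1]$, the unique continuous solution $F$ of $F=T_\sigma(\lambda F+(1-\lambda)H)$ lies in $T_\sigma\cF$.
\end{enumerate}
\end{lemma}

\section{An Embedding of Integral Equations}\label{sec:embed}

In this section, we show that the solutions of certain integral equations occur as exact perturbations of a fixed failure function. Put
\[
\omega:=x^2y^2/4,\qquad J_\sigma:=\tfrac13I_\sigma .
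\]

\begin{definition}
A \emph{source} is a function $\omega\cdot k$, where $k$ is a linear combination of monomials in $x,y$ and of functions $(r-x)_+^2$ and $(r-y)_+^2$ with rational $r>0$.

Let $f_1,\dots,f_n$ be unknowns with types $\sigma_1,\dots,\sigma_n\in\{1,2\}$. A \emph{$\sigma$-term} is an expression built from sources and unknowns of type $\sigma$ by minima and convex combinations. A \emph{system} consists of equations
\[
f_i=J_{\sigma_i}\Phi_i\qquad(1\le i\le n),
\]
where each $\Phi_i$ is a $1$-term or a $2$-term. Its \emph{size} is its number of symbols, where each source and each coefficient counts as one symbol.
\end{definition}

A system is a contraction for $\|\cdot\|$. Hence it has a unique continuous solution, which is the limit of iteration from $0$. We identify terms with their values at this solution. Inside a term, $J_\sigma\Phi$ abbreviates a fresh unknown of type $\sigma$ with this right-hand side.

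For a vector space $\cE$ of continuous functions on $\Omega$, let $\cB(\cE)$ be the span of $\cF\cap\cE$.

\begin{lemma}\label{lem:diff}
\begin{enumerate}\itemsep1pt
\item[(i)] For $h_1,\dots,h_n\in\cB(\cE)$ there are $Z\in\cF\cap\cE$ and a rational $\eta>0$ such that $Z+\sum_jc_jh_j\in\cF$ for all rational $c_j$ with $|c_j|\le\eta$.
\item[(ii)] Suppose that $T_\sigma\cE\subseteq\cE$ and $h\in\cB(\cE)$. Then $I_\sigma h\in\cB(\cE)$. If $(I_\sigma h)_+\in\cE$, then also $(I_\sigma h)_+\in\cB(\cE)$.
\end{enumerate}
\end{lemma}

Let $\cE_0$ be the space of functions $P+Qe^x$, where $Q$ is a polynomial and $P$ is continuous and piecewise polynomial on some finite rational rectangular grid. This space is invariant under $T_1$ and $T_2$.

\begin{lemma}\label{lem:sources}
Every source equals $I_1I_2h$ for some $h\in\cB(\cE_0)$.
\end{lemma}

Next we define the reference function. Let $S_\sigma H$ be the solution $F$ of $F=T_\sigma(\frac13F+\frac23H)$. Explicitly,
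\[
S_\sigma H=\sum_{j\ge1}2\cdot3^{-j}\,T_\sigma^jH .
\]
Hence $S_1,S_2,T_1,T_2$ all commute. By Lemma~\ref{lem:closure}, $S_\sigma\cF\subseteq\cF_\sigma$. Let $\Lambda$ be the span of the numbers $e^q$ with $q\in\mathbb{Q}\cap[0,\frac53]$.

\begin{lemma}\label{lem:offset}
$(S_1S_2Z)(1,2)\in\Lambda$ for every $Z\in\cE_0$.
\end{lemma}

\begin{theorem}\label{thm:embed}
For every finite-dimensional space $\cH$ of sources there is $U\in\cF$ with $U(1,2)\in\Lambda$ and with the following property. From any system with sources in $\cH$ one can compute a rational $\eta>0$ and a simple CTMDP that has, for each unknown $f_i$, a single-action state of type $\sigma_i$ with failure function $U+\eta f_i$. The numbers of states and actions are bounded in terms of $\cH$ and the size of the system.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sources}, $\cH$ has a basis of functions $k_j=I_1I_2h_j$ with $h_j\in\cB(\cE_0)$. Take $Z$ from Lemma~\ref{lem:diff}(i) for these $h_j$, and put $U:=S_1S_2Z$. By Lemma~\ref{lem:offset}, $U(1,2)\in\Lambda$. By commutation,
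\begin{align}
U&=T_\sigma\bigl(\tfrac13U+\tfrac23S_{3-\sigma}Z\bigr)\qquad(\sigma=1,2),\label{eq:U1}\\
U&=T_1T_2\bigl(\tfrac49Z+\tfrac29S_1Z+\tfrac29S_2Z+\tfrac19U\bigr).\label{eq:U2}
\end{align}
Add a small multiple of $\pm h_j$ to the first $Z$ in (\ref{eq:U2}). Since $T_1T_2=T_2T_1$, we obtain $U\pm\eta_0k_j\in\cF_1\cap\cF_2$ for some rational $\eta_0>0$. Fix one CTMDP that contains states of both types for these functions, and states for $S_1Z$ and $S_2Z$.

Given a system, choose $\eta>0$ so small that, for each of its sources $k$, the function $U+\eta k$ is a convex combination of the functions $U\pm\eta_0k_j$. Add states of both types for each $U+\eta k$, by Lemma~\ref{lem:closure}(ii). Then add two states $s_i,s_i'$ for each unknown.
\begin{itemize}\itemsep1pt
\item The state $s_i$ has type $\sigma_i$ and one action. This action leads to $s_i'$ with probability $\frac13$, and to the state for $S_{3-\sigma_i}Z$ with probability $\frac23$.
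\item The state $s_i'$ has the type of $\Phi_i$. Its set of successor distributions is defined by recursion on $\Phi_i$. An unknown $f_j$ contributes the distribution of $s_j$. A source $k$ contributes those of the state for $U+\eta k$ of the same type. A minimum takes the union of the sets. A convex combination takes all the corresponding combinations of one distribution from each set.
\end{itemize}
All leaves of $\Phi_i$ are realized by states of the same type as $s'_i$. So by (\ref{eq:bellman}), $F_{s_i'}$ is the value of $\Phi_i$ with $F_{s_j}$ in place of $f_j$ and $U+\eta k$ in place of $k$. Write $F_{s_j}=U+\eta\tilde f_j$. Minima and convex combinations commute with the map $f\mapsto U+\eta f$, so $F_{s_i'}=U+\eta\Phi_i(\tilde f)$. Now (\ref{eq:bellman}) and (\ref{eq:U1}) give $F_{s_i}=U+\eta J_{\sigma_i}\Phi_i(\tilde f)$. Thus $\tilde f$ is the solution of the system.
\end{proof}

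\section{Obtaining a Rational Threshold}

In this section, we show that the offset $U(1,2)$ can be turned into $e^3/2$, which corresponds to probability $\frac12$.

\begin{theorem}\label{thm:rational}
For every $z\in\Lambda$ with $z\le e^3$ there are $F^*\in T_1\cF$ and a rational $\lambda\in(0,1)$ such that $\lambda z+(1-\lambda)F^*(1,2)=e^3/2$.
\end{theorem}

All functions in this section depend only on $t=x+y\in[0,3]$. For these, $I_1H(t)=\int_0^tH$. For a rational $M>0$, we say that a number \emph{has mass $M$} if it equals $M\cdot F(3)$ for some such $F\in T_1\cF$. A number of mass $M$ lies in $[0,Me^3]$. By convexity, masses add when numbers are added. Lemma~\ref{lem:closure}(iii) with $H=0$ gives $e^{\lambda t}\in T_1\cF$ for rational $\lambda\in[0,1]$. In particular, $1$ and $e^3$ have mass $1$.

The first lemma produces a number of mass $1$ with a large coefficient of $e^3$.

\begin{lemma}\label{lem:cubic}
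There are rationals $B\ge3$ and $B'>0$ such that some number in $Be^3-B'e^2+\Lambda$ has mass $1$.
\end{lemma}
\begin{proof}
Let $\cE$ consist of the continuous functions of the form $p_1+p_2e^{t/2}$ on $[0,2]$ and $p_3+e\,p_4+p_5e^{t/2}$ on $[2,3]$, with polynomials $p_i(t)$. Then $T_1\cE\subseteq\cE$, and $H(3)\in\Lambda$ for all $H\in\cE$.

By Lemma~\ref{lem:diff}(ii), $\cB(\cE)$ contains all polynomials. Lemma~\ref{lem:closure}(iii) with $\lambda=\frac12$ turns $pe^{t/2}$ into $(1+\frac12I_1p)e^{t/2}$. Starting from $p=0$, we see that $\cB(\cE)$ contains $pe^{t/2}$ for every polynomial $p$. A function of either kind that vanishes at $0$ is the integral of its derivative. So Lemma~\ref{lem:diff}(ii) shows that $\cB(\cE)$ contains
\[
h_1:=t(2-t)_+e^{t/2},\qquad t(t-2)_+,\qquad t^2(t-2)_+ .
\]
It also contains $h_2:=(2-t)_+=(t-2)_++2-t$, because
\[
2(t-2)_+=t^2(t-2)_+-t(t-2)_+-3I_1\bigl(t(t-2)_+\bigr).
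\]
Take $Z$ and $\eta$ from Lemma~\ref{lem:diff}(i) for the functions $1,h_1,h_2$. Then choose an integer $k\ge4$ with $B:=\eta k^2/6\ge3$, and a rational $b$ with $e<b<e+1/k$. Put
\[
c:=\tfrac12(3-b+3/k)\in(0,1),\qquad h:=\tfrac1k+\tfrac18h_1-c\,h_2,\qquad \theta:=3-k(b-e)\in(2,3).
\]
Since $\int_0^2h_1=24-8e$ and $\int_0^2h_2=2$, we have $I_1h(t)=(t-\theta)/k$ for $t\ge2$. On $[0,2)$ the function
\[
\frac{h(t)}{2-t}=\frac1{k(2-t)}+\frac{te^{t/2}}8-c
\]
is increasing, so $h$ can change sign there only from negative to positive. Hence $I_1h\le\max\{I_1h(0),I_1h(2)\}=0$ on $[0,2]$. It follows that
\[
F:=\min\{T_1Z,\;T_1(Z-\eta h)\}=T_1Z-\tfrac\eta k(t-\theta)_+ .
\]
This function lies in $\cF_1$. Therefore the number
\[
T_1^2F(3)=T_1^3Z(3)-\frac{\eta(3-\theta)^3}{6k}=T_1^3Z(3)+B(e-b)^3
\]
has mass $1$. It has the required form, with $B'=3Bb$.
\end{proof}

The second lemma matches the lower powers of $e$ by a small number.

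\begin{lemma}\label{lem:small}
Let $z'\in B'e^2+\Lambda$ with rational $B'>0$. Then some $z_0\in[0,1]$ has a mass and satisfies $z'-z_0\in\mathbb{Q}$.
\end{lemma}
\begin{proof}
Let $q\in(0,2]$ be rational. The function $(q/3)^nT_1^ne^{qt/3}$ is $e^{qt/3}$ plus a polynomial. So some number in $e^q+\mathbb{Q}$ has mass $(q/3)^n$.

For $q<2$, the solution of $F=T_1(\frac q3F+(1-\frac q3)e^{2t/3})$ is
\[
F=\frac{(3-q)e^{2t/3}-e^{qt/3}}{2-q}.
\]
Applying $T_1^n$ to it, we see that some number in
\[
-e^q+(3-q)(q/2)^ne^2+\mathbb{Q}
\]
has mass $(2-q)(q/3)^n$.

Take positive multiples of these numbers, one for each term of $z'$ with exponent in $(0,\frac53]$. Their sum matches these terms, up to a rational number and an excess $\delta e^2$. Both $\delta$ and the mass of the sum tend to $0$ as $n\to\infty$. For large $n$ we have $\delta<B'$, and we add a number of small mass from $(B'-\delta)e^2+\mathbb{Q}$. Once the total mass is at most $e^{-3}$, the total is at most $1$.
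\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
Let $W$ be the number from Lemma~\ref{lem:cubic}, and put $z':=Be^3-W-z$. Then $z'\in B'e^2+\Lambda$ and $z'\ge(B-2)e^3\ge2B+1$. Take $z_0$ from Lemma~\ref{lem:small}. The rational number $z'-z_0$ is at least $2B$ and has mass $z'-z_0$. Hence
\[
Be^3-z=W+z_0+(z'-z_0)
\]
has a mass $M>2B$. Add $(1+M-2B)e^3$, which has mass $1+M-2B$. With $M':=1+2M-2B$, we find that $\frac12(1+M')e^3-z$ has mass $M'$. This is the claim, for $\lambda=1/(1+M')$.
\end{proof}

\section{Guards and Moves}

In this section, we construct non-negative terms with prescribed supports near the corner $(1,2)$ of $\Omega$. We use the coordinates
\[
u:=1-x,\qquad v:=2-y ,
\]
and write $Q_r$ for the square $0\le u,v\le r$. Then $\omega=(1-u)^2(1-v/2)^2$. The operator $I_2$ integrates from the given point in the direction of increasing $v$. The operator $I_1$ integrates in the direction of increasing $u$, and then along the edge $u=1$. In particular, a path of integration that starts outside $Q_r$ stays outside $Q_r$. Below we fix an integer $K\ge2$ and put $N:=1000K^2$.

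\subsection{Guards}

\begin{definition}
A polynomial $g=g_0+g_1u+g_2v+g_3uv$ is \emph{admissible} if $|g_0|\le1/N$, all $|g_i|\le K$, and there is $\sigma\in\{1,2\}$ with $g_\sigma\ge1$ and $g_{3-\sigma}\le-\frac12$.
\end{definition}

Terms may contain minima but not maxima, so $g_+$ is not directly available. We use the identity $q_+^2=q^2-q_-^2$ instead, and obtain $-q_-^2$ by integrating a minimum.

\begin{lemma}\label{lem:guard}
There are $c>0$ and a finite-dimensional space $\cH_K$ of sources, depending only on $K$, with the following property. For every admissible $g$ and each of the two types, there is a term $\Gamma[g]$ of that type such that
\begin{enumerate}\itemsep1pt
\item[(i)] $\Gamma[g]\ge0$ on $\Omega$, and $\Gamma[g]=0$ unless $g>0$ and $u,v<1/N$;
\item[(ii)] $\Gamma[g]\ge c\,g_+^3$ on $Q_{1/(2N)}$.
\end{enumerate}
The term and its auxiliary equations are computable from $g$, have bounded size, and have sources in $\cH_K$.
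\end{lemma}
\begin{proof}
Let $g_\sigma\ge1$. Call $u$ (if $\sigma=1$) or $v$ (if $\sigma=2$) the \emph{moving} coordinate, and let $\partial$ be the derivative with respect to it. Put $d:=1/(100K)$ and $q:=\omega g$. On $Q_{2d}$ we have $\omega\ge0.9$, $|\partial\omega|\le2$, $|g|\le0.1$ and $\partial g\ge0.9$. Hence $\partial q>0$ there. If the moving coordinate lies in $[d,2d]$ and the other is at most $2/N$, then
\begin{equation}\label{eq:cross}
g\ge0.9d-(1+2K)/N>0 .
\end{equation}
Let $\psi_r:=(u-r)_+^2+(v-r)_+^2$. This function vanishes on $Q_r$ and is at least $r^2$ outside $Q_{2r}$. Define
\[
f:=J_\sigma\min\{0,\;\omega\cdot(12g\,\partial q+M\psi_d)\}.
\]
Here $M$ is an integer, depending only on $K$, that makes the bracket non-negative outside $Q_{2d}$. Thus the integrand and $f$ vanish outside $Q_{2d}$.

Consider the path of integration from a point of $Q_{2/N}$. By (\ref{eq:cross}), the integrand vanishes once the moving coordinate reaches $d$, and $q>0$ at that moment. Before that, the integrand is $\min\{0,6\,\partial(q^2)\}=6\,\partial(q_-^2)$. Hence $f=-2q_-^2$ on $Q_{2/N}$. So the $\sigma$-term
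\[
\Phi:=\tfrac12f+\tfrac12\bigl(2q^2+M'\omega\psi_{1/N}\bigr)
\]
equals $q_+^2$ on $Q_{1/N}$. It is non-negative on $Q_{2/N}$ and outside $Q_{2d}$. On the remaining set, $\omega\psi_{1/N}\ge0.9/N^2$ and $|f|$ is bounded in terms of $K$. So a large integer $M'$, depending only on $K$, makes $\Phi\ge0$ everywhere. The $\sigma$-term
\[
\Gamma:=\min\{\Phi,\;\omega\cdot(1/N-u)_+^2,\;\omega\cdot(1/N-v)_+^2\}
\]
satisfies (i). Moreover $\Gamma\ge c'g_+^2$ on $Q_{3/(4N)}$ for some $c'>0$ depending only on $K$, which implies (ii).

For the other type, take $J_{3-\sigma}\Gamma$. On $Q_{1/N}$, the derivative of $g$ in the non-moving coordinate lies in $[-2K,0)$, so (i) is inherited. Let $P\in Q_{1/(2N)}$ with $g(P)>0$. Then $g(P)\le3K/N$. So the initial segment of length $g(P)/(12K)$ of the path from $P$ stays in $Q_{3/(4N)}$, and $g\ge g(P)/2$ on it. This gives (ii).

Every source above is $\omega$ times a linear combination of polynomials of degree at most $8$ and of $(u-r)_+^2,(v-r)_+^2$ with $r\in\{d,1/N\}$. Let $\cH_K$ be the space of all such sources.
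\end{proof}

\subsection{Moves}

From now on $K=5\bar r$ for an integer $\bar r\ge2$, and $\rho:=1/(4\bar r)\le\frac18$. The constants $\kappa_1,\kappa_2,\kappa_3$ below depend only on $\bar r$. For points with $u,v>0$ we use the reciprocal coordinates
\[
\xi:=1/u,\qquad\zeta:=1/v .
\]
In these coordinates, $J_1$ integrates over smaller $\xi$ with measure $\mathrm{d}\xi/(3\xi^2)$, and $J_2$ integrates over smaller $\zeta$ with measure $\mathrm{d}\zeta/(3\zeta^2)$. All integrands below vanish on the edge $u=1$.

Let $\ell=\pm(\zeta-r\xi-\beta)$ with rational $1\le r\le\bar r$ and $|\beta|\le2$, or let $\ell=K\zeta-\xi$. Then $uv\,\ell$ is an admissible polynomial, and we write $\guard{\ell>0}:=\Gamma[uv\,\ell]$. For a conjunction of such inequalities we take the minimum. The type is always the one that the context requires. By Lemma~\ref{lem:guard},
\begin{equation}\label{eq:guard}
\guard{\ell>0}\ge c\,(\delta/n^2)^3\qquad\text{whenever }\ell\ge\delta>0\text{ and }2N\le\xi,\zeta\le n .
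\end{equation}

A function $f\ge0$ is \emph{carried by} a set $S\subseteq\mathbb{R}$ if it vanishes whenever $\xi\notin S$. We also put
\[
\underline f(\xi):=\inf\{f(\xi,\zeta)\mid\zeta\ge\xi+\tfrac12\}.
\]

\begin{definition}
Let $\varphi(\xi)=\xi+1$, or $\varphi(\xi)=r\xi$ with rational $r\in[2,\bar r]$. Let $\Delta^+:=(0,\rho)$ and $\Delta^-:=(-\rho,0)$. For a $2$-term $f$, define the $2$-term
\[
\Move^\pm_\varphi f:=J_2\min\Bigl\{J_1\min\bigl\{f,\guard{\zeta-\varphi(\xi)\in\Delta^\pm}\bigr\},\ \guard{\xi-\zeta\in\Delta^\pm}\Bigr\}.
\]
\end{definition}

Intuitively, $f$ is a vertical beam. The first guard reflects it into a horizontal beam, and the second reflects that into a new vertical beam.

\begin{lemma}\label{lem:move}
Let $f\ge0$ and $f':=\Move^\pm_\varphi f$. Then $f'\ge0$, and the following hold.
\begin{enumerate}\itemsep1pt
\item[(i)] If $f$ is carried by $S$, then $f'$ is carried by $\varphi(S)+\Delta^\pm+\Delta^\pm$.
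\item[(ii)] Let $0<\delta\le\rho$, $0<\mu\le1$, $\xi_0\ge2N+\frac12$ and $\xi_1:=\varphi(\xi_0)$. If $\underline f\ge\mu$ on $[\xi_0-\delta,\xi_0+\delta]$, then $\underline{f'}(\xi_1)\ge\mu\,(\delta/\xi_1)^{\kappa_1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:guard}(i). For (ii), restrict the outer integral to those $\zeta$ with $\pm(\xi_1-\zeta)\in[\delta/4,\delta/2]$. Restrict the inner integral to those $\xi$ with $\pm(\zeta-\varphi(\xi))\in[\delta/4,\delta/2]$. Then $|\xi-\xi_0|\le\delta$. Since $\xi_1\ge\xi_0+1$, we have $\xi<\xi_1$ and $\xi+\frac12\le\zeta<\xi_1+\frac12$. So these points lie on the paths of integration, and $f(\xi,\zeta)\ge\mu$.

All inequalities in the guards hold with margin at least $\delta/4$. Both intervals have length at least $\delta/(4\bar r)$, and all coordinates lie in $[2N,2\xi_1]$. By (\ref{eq:guard}), $\underline{f'}(\xi_1)\ge c''\mu\,(\delta/\xi_1^2)^8$, where $c''>0$ depends only on $\bar r$. As $\delta/\xi_1\le\frac12$, the factor $c''$ can be absorbed into the exponent.
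\end{proof}

\section{Simulating Two-Counter Machines}

In this section, we prove the following theorem. Below we fix a deterministic two-counter machine $\mathcal{A}$ with two halting instructions, \emph{accept} and \emph{reject}. Its input $m\in\mathbb{N}_0$ is placed in the first counter.

\begin{theorem}\label{thm:sim}
From $m$ one can compute a system with an unknown $f_{\mathrm{out}}$ of type $1$ whose value at $(x,y)=(1,2)$ is negative if $\mathcal{A}$ accepts $m$, positive if $\mathcal{A}$ rejects $m$, and zero otherwise. The size of the system is bounded independently of $m$, and its sources lie in a finite-dimensional space independent of $m$.
\end{theorem}

\subsection{Encoding the Run}

Assign distinct primes $\pi_l>5$ to the instructions $l$, and let $p:=6\prod_l\pi_l$. A configuration with instruction $l$ and counters $c_1,c_2$ is encoded by any of the numbers $2^{c_1}3^{c_2}5^j\pi_l$. We regard \emph{reject} as an instruction that jumps to itself.

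The residue $i$ of a code modulo $p$ determines the instruction and the outcomes of both zero tests. Let $D$ be the set of residues of codes whose instruction is not \emph{accept}, and let $D_{\mathrm{rej}}\subseteq D$ consist of those whose instruction is \emph{reject}. For $i\in D$, one step of $\mathcal{A}$ is multiplication by a fixed rational $r_i$. By including a power of $5$, we ensure that $r_i\ge2$. Choose an integer $\bar r\ge\max_ir_i$. This fixes $K$, $N$ and $\rho$.

Given $m$, let $n_0\ge2N+1$ encode the initial configuration. Put $n_{j+1}:=r_in_j$ as long as $i=n_j\bmod p$ lies in $D$. The \emph{orbit} $O:=\{n_0,n_1,\dots\}$ is finite iff $\mathcal{A}$ accepts $m$. It contains a number with residue in $D_{\mathrm{rej}}$ iff $\mathcal{A}$ rejects $m$.

We start with a beam at $n_0$. Let $u_1:=1/(n_0+\rho)$ and $u_2:=1/(n_0-\rho)$, and put
\[
g:=u-v-(u-u_1)(v-u_2),\qquad A:=J_2\min\{\Gamma[v-u],\Gamma[g]\}.
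\]
Both $v-u$ and $g$ are admissible. Moreover $g$ decreases in $v$, and $g(u,u)=(u-u_1)(u_2-u)$. Hence $A$ is carried by $(n_0-\rho,n_0+\rho)$.

Suppose that $|\xi-n_0|\le3\rho/4$. Then $g(u,u)\ge\beta$, where $\beta:=\rho^2/(16(n_0+1)^4)$. So both polynomials are at least $\beta/8$ for $v-u\in[\beta/8,\beta/4]$, and these points lie in $Q_{1/(2N)}$. Thus
\begin{equation}\label{eq:seed}
\underline A(\xi)\ge\tfrac c3(\beta/8)^4\qquad\text{for }|\xi-n_0|\le3\rho/4 .
\end{equation}

Next we define $2$-terms $C_i$ for the residue classes $i\in\mathbb{Z}/p\mathbb{Z}$, and a $2$-term $X$ for the orbit. Let $A_i:=A$ if $i\equiv n_0$, and $A_i:=0$ otherwise. Put
\begin{align*}
C_i&=\tfrac12A_i+\tfrac12\min\bigl\{\Move^+_{\xi+1}C_{i-1},\ \Move^-_{\xi+1}C_{i-1}\bigr\},\\
X&=\tfrac12A+\tfrac12\min\Bigl\{\avg_iC_i,\ \avg_{i\in D}\Move^+_{r_i\xi}\min\{X,C_i\}\Bigr\}.
\end{align*}
Every recursive occurrence lies under an operator $J_\sigma$, so these definitions abbreviate a system. Let $\mu_n:=(n!)^{-\kappa_2}$, where $\kappa_2$ is sufficiently large.

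\begin{proposition}\label{prop:orbit}
The functions $C_i$ and $X$ are non-negative, and the following hold.
\begin{enumerate}\itemsep1pt
\item[(i)] $C_i$ is carried by the union of the intervals $(n-\rho,n+\rho)$ over the integers $n\ge n_0$ with $n\equiv i \pmod p$. For each such $n$, $\underline{C_i}(\xi)\ge\mu_n$ whenever $|\xi-n|\le\rho/2+\rho/n$.
\item[(ii)] $X$ is carried by the union of the intervals $(n-\rho,n+\rho)$ over $n\in O$. For each $n\in O$, $\underline X(\xi)\ge\mu_{n+1}$ whenever $|\xi-n|\le\rho/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume that $\bar r\ge p$, so that $p$ is absorbed into the constants. The functions $C_i$ are limits of iteration from $0$. So is $X$, once the $C_i$ are fixed. For the claims on signs and carriers, it therefore suffices to check that they are preserved by the right-hand sides.

(i) By Lemma~\ref{lem:move}(i), the two moves send $(n-\rho,n+\rho)$ to $n+1+(-\rho,3\rho)$ and to $n+1+(-3\rho,\rho)$. As $3\rho<\frac12$, intervals that belong to different $n$ are disjoint. So the minimum is carried by the intervals $n+1+(-\rho,\rho)$.

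The lower bound holds for $n_0$ by (\ref{eq:seed}). To pass from $n$ to $n+1$, apply Lemma~\ref{lem:move}(ii) with $\delta=\rho/n-\rho/(n+1)$. The bound is multiplied by at least $\frac12(\delta/(n+2))^{\kappa_1}\ge(n+1)^{-\kappa_2}$.

(ii) The term $\min\{X,C_i\}$ is carried by the intervals around those $n\in O$ that have residue $i$. The move sends such an interval to within $(\bar r+2)\rho\le\frac12$ of $n':=r_in\in O$. The minimum with $\avg_iC_i$ cuts it down to $(n'-\rho,n'+\rho)$.

The lower bound holds for $n_0$ by (\ref{eq:seed}). Suppose that it holds for $n\in O$ with residue $i\in D$. By (i), it then also holds for $\min\{X,C_i\}$. If $|\xi-n'|\le\rho/2$, then $|\xi/r_i-n|\le\rho/4$. We apply Lemma~\ref{lem:move}(ii) with $\delta=\rho/4$, and use (i) at $n'$ together with $\mu_{n+1}\ge\mu_{n'}$. This gives
\[
\underline X(\xi)\ge\frac{\mu_{n'}}{2p}\Bigl(\frac{\rho}{4(n'+1)}\Bigr)^{\kappa_1}\ge\mu_{n'+1}.\qedhere
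\]
\end{proof}

\subsection{Detecting Acceptance}

Rejection is now easy to detect by a positive term. Acceptance must produce a negative value, which needs another idea. We construct a tiny negative signal that reaches arbitrarily close to the corner, and a positive signal that covers it if the orbit is infinite.

The positive signal spreads each beam of $X$ over the gap to the next one:
\[
Y:=J_2\min\Bigl\{J_1\min\bigl\{X,\guard{1<\zeta-\xi<2}\bigr\},\ \guard{\xi<K\zeta}\Bigr\}\ge0 .
\]

\begin{proposition}\label{prop:cover}
If $O$ is finite, then $Y$ is carried by a bounded set. There is an integer $\kappa_3\ge40$ such that, if $O$ is infinite, then $Y\ge\exp(-\kappa_3\xi^2)$ whenever $\xi\ge4n_0$ and $\zeta\ge\xi/2$.
\end{proposition}
\begin{proof}
If $O$ is finite, the guards force $\xi<K(\max O+3)$.

Otherwise, let $n$ be the largest element of $O$ with $4n\le\xi$. Then $\xi<4\bar rn$. Restrict the outer integral to $\zeta'\in[n+1.4,n+1.6]$, and the inner integral to $|\xi'-n|\le\rho/2$. These points lie on the paths of integration, since $\xi'\le\xi$ and $\zeta'\le2n\le\zeta$. We have $\zeta'-\xi'\in[1.3,1.7]$, $K\zeta'-\xi\ge1$ and $X(\xi',\zeta')\ge\mu_{n+1}$. By (\ref{eq:guard}), $Y$ is at least $\mu_{n+1}$ times a fixed negative power of $\xi$. Finally, $(n+1)!\le\exp(\xi^2)$.
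\end{proof}

For the negative signal we return to the coordinates $u,v$. Let $E(u):=\exp(-\kappa_3/u^2)$, with $E(0):=0$. Put $u_0:=1/(8n_0)$, and compute a positive rational $\epsilon\le\min\{u_0^2/100,\,E(0.9u_0)\}$. Define $\gamma_1,\gamma_2$ by
\begin{align*}
\gamma_1&=J_1\Bigl[\tfrac12\bigl(\gamma_2-2\omega\cdot(v-0.9u)^2\bigr)_+\Bigr],\\
\gamma_2&=J_2\Bigl[\tfrac14\bigl(\gamma_1-2\omega\cdot(u-0.9v)^2\bigr)_+
+\tfrac12\,\omega\cdot\bigl(\epsilon-(u-u_0)^2-(v-u_0)^2\bigr)_+\Bigr].
\end{align*}
This is a system in the unknowns $-\gamma_1$ and $-\gamma_2$, because $-\frac12(\gamma-k)_+=\min\{0,\frac12(-\gamma)+\frac12k\}$ for every source $k$.

\begin{proposition}\label{prop:gain}
We have $0\le\gamma_2\le E(u)$, and $\gamma_2=0$ unless $u\le2u_0$ and $v<2u$. Moreover, $\gamma_2(u,u)>0$ for all $u=0.81^ju_0$ with $j\ge0$.
\end{proposition}
\begin{proof}
We claim that iteration preserves the following conditions: both functions vanish outside $Q_{2u_0}$, $0\le\gamma_1\le E(v)$, and $0\le\gamma_2\le E(u)$. The first condition is preserved because the integrands vanish outside $Q_{2u_0}$. Inside this square, $2\omega\ge1$.

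Suppose that $\gamma_1>2\omega\cdot(u-0.9v)^2$ at some point. Then
\[
|u-0.9v|<E(v)^{1/2}\le2v^2/\kappa_3\le v/20 .
\]
Hence $u>0.85v$. Since $0.85^2>\frac23$, this gives $E(v)\le E(u)^{2/3}$. For fixed $u$, such $v$ therefore lie in an interval of length at most $3E(u)^{1/3}$, and $\gamma_1\le E(u)^{2/3}$ at each of them. So the first summand contributes at most $E(u)/4$ to $\gamma_2$. The second summand is supported in $[0.9u_0,1.1u_0]^2$, and it contributes at most $\epsilon/6\le E(u)/6$ when $u\ge0.9u_0$. The symmetric estimate gives $\gamma_1\le E(v)/2$. This proves the claim. We have also seen that the integrand of $\gamma_2$ vanishes for $v\ge2u$, so $\gamma_2$ vanishes there too.

The second summand makes $\gamma_2(u_0,v)>0$ for $v\le u_0$. Suppose that $\gamma_2(u,v)>0$ for all $v\le u$. Then the integrand of $\gamma_1$ is positive at $(u,0.9u)$, so by continuity $\gamma_1(u',0.9u)>0$ for all $u'\le u$. Then the integrand of $\gamma_2$ is positive at $(0.81u,0.9u)$, so $\gamma_2(0.81u,v)>0$ for all $v\le0.9u$. Induction completes the proof.
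\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Define the $2$-terms
\[
\Theta_{\mathrm{rej}}:=\min\Bigl\{X,\avg_{i\in D_{\mathrm{rej}}}C_i\Bigr\}\ge0,\qquad
\Theta_{\mathrm{acc}}:=\min\bigl\{0,\tfrac12Y+\tfrac12(-\gamma_2)\bigr\}\le0,
\]
and let $f_{\mathrm{out}}:=J_1J_2(\frac12\Theta_{\mathrm{rej}}+\frac12\Theta_{\mathrm{acc}})$. Both terms are continuous and vanish on the edge $u=1$. So the value of $f_{\mathrm{out}}$ at $(x,y)=(1,2)$ is
\[
\frac1{18}\iint_\Omega(\Theta_{\mathrm{rej}}+\Theta_{\mathrm{acc}}).
\]
By Proposition~\ref{prop:orbit}, $\Theta_{\mathrm{rej}}$ is non-zero somewhere iff $\mathcal{A}$ rejects $m$.

Suppose that $\mathcal{A}$ does not accept $m$, so that $O$ is infinite. At any point with $u,v>0$ and $\gamma_2>0$, Proposition~\ref{prop:gain} gives $\xi\ge4n_0$ and $\zeta>\xi/2$. Proposition~\ref{prop:cover} then gives $Y\ge E(u)\ge\gamma_2$. Hence $\Theta_{\mathrm{acc}}$ vanishes identically.

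Suppose that $\mathcal{A}$ accepts $m$. For large $j$ we have $Y=0<\gamma_2$ at the point $u=v=0.81^ju_0$. Hence $\Theta_{\mathrm{acc}}$ is non-zero somewhere.

This proves the three claims on the sign. All sources lie in $\cH_K$. The input affects only the coefficients of sources and the residue at which $A$ is inserted, and it does so computably.
\end{proof}

\section{Undecidability of the Threshold Problem}

In this section, we combine the three constructions.

\subsection{Early Schedulers}

\begin{theorem}\label{thm:early}
For every two-counter machine $\mathcal{A}$ there is an algorithm that maps each $m\in\mathbb{N}_0$ to a simple CTMDP and a single-action state $s_0$ such that
\[
\mathrm{prob}^{\mathrm{e},\max}_G(s_0,(3,2))\
\begin{cases}
>\frac12&\text{if $\mathcal{A}$ accepts $m$},\\
<\frac12&\text{if $\mathcal{A}$ rejects $m$},\\
=\frac12&\text{if $\mathcal{A}$ does not halt on $m$}.
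\end{cases}
\]
The numbers of states and actions are bounded independently of $m$.
\end{theorem}
\begin{proof}
Take $U$ from Theorem~\ref{thm:embed} for the space $\cH_K$. Take $F^*$ and $\lambda$ from Theorem~\ref{thm:rational} for $z=U(1,2)$. None of these depends on $m$.

Given $m$, apply Theorem~\ref{thm:embed} to the system of Theorem~\ref{thm:sim}. This yields a single-action state of type $1$ with failure function $U+\eta f_{\mathrm{out}}$. Add a fixed CTMDP with a single-action state of type $1$ for $F^*$. Let $s_0$ be a new state of type $1$ whose only action mixes the distributions of these two states, with weights $\lambda$ and $1-\lambda$. Then $F_{s_0}=\lambda(U+\eta f_{\mathrm{out}})+(1-\lambda)F^*$. Evaluating at $(x,y)=(1,2)$ gives
\[
\mathrm{prob}^{\mathrm{e},\max}_G(s_0,(3,2))=\tfrac12-\lambda\eta e^{-3}f_{\mathrm{out}}(1,2).\qedhere
\]
\end{proof}

\subsection{Late Schedulers}\label{sec:late}

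\begin{theorem}\label{thm:late}
Theorem~\ref{thm:early} also holds with $\mathrm{prob}^{\mathrm{l},\max}_G$ in place of $\mathrm{prob}^{\mathrm{e},\max}_G$.
\end{theorem}
\begin{proof}
We transform the CTMDP of Theorem~\ref{thm:early} so that each action is chosen on leaving the preceding state. The new states are the pairs $(s,a)$ with $a\in\mathrm{En}(s)$. Such a pair has unit-cost $w(s)$, and it is a target iff $s\in G$. The new actions are the maps $\alpha$ that select an action $\alpha(s')\in\mathrm{En}(s')$ for every $s'\in L$. Under $\alpha$, the pair $(s,a)$ moves to $(s',\alpha(s'))$ with probability $\mathbf{P}(s,a,s')$.

Let $V_{s,a}$ be the late value of $(s,a)$. Then
\[
\max_\alpha\sum_{s'}\mathbf{P}(s,a,s')V_{s',\alpha(s')}=\sum_{s'}\mathbf{P}(s,a,s')\max_{a'}V_{s',a'} .
\]
So by Theorem~\ref{thm:fu}, the functions $\max_aV_{s,a}$ solve the early equations of the original CTMDP. By uniqueness they are its early values. Since $s_0$ has a single action $a_0$, the state $(s_0,a_0)$ is as required.
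\end{proof}

\begin{corollary}
There is a number $n$ such that the following hold for simple CTMDPs with at most $n$ states and actions, and for each $\mathrm{o}\in\{\mathrm{e},\mathrm{l}\}$. Write $V:=\mathrm{prob}^{\mathrm{o},\max}_G(s,(3,2))$.
\begin{enumerate}\itemsep1pt
\item[(i)] The problems $V>\frac12$ and $V<\frac12$ are $\Sigma^0_1$-complete. The problems $V\le\frac12$, $V\ge\frac12$ and $V=\frac12$ are $\Pi^0_1$-complete.
\item[(ii)] No algorithm computes from every instance a rational $\epsilon>0$ such that $V=\frac12$ or $|V-\frac12|\ge\epsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
Membership in these classes follows from the approximation algorithm in Theorem~\ref{thm:fu}. By~\cite{Minsky}, some two-counter machine has a $\Sigma^0_1$-complete halting set. Apply Theorems~\ref{thm:early} and~\ref{thm:late} to this machine, once with halting read as acceptance and once with halting read as rejection. This proves (i). Given $\epsilon$ as in (ii), approximating $V$ to within $\epsilon/3$ would decide these problems.
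\end{proof}

\section{Conclusion}

We proved that maximal time- and cost-bounded reachability probability on CTMDPs cannot be compared exactly with the threshold $\frac12$, under early or late schedulers. Fixed bounds, a bounded number of states, a uniform exit rate and unit-costs in $\{0,1\}$ suffice. So from dimension two on, the error bound in the algorithm of~\cite{Fu} cannot be removed.

Our reduction places the input in the transition probabilities, and we have not estimated the number of states. We do not know whether the problem is undecidable for one fixed CTMDP with the bounds and a rational threshold as input, or for CTMDPs without cycles.

\begin{thebibliography}{99}\itemsep0pt

\bibitem{AAOW} S.~Akshay, T.~Antonopoulos, J.~Ouaknine, and J.~Worrell. Reachability problems for Markov chains. \emph{Information Processing Letters}, 115(2), 2015.

\bibitem{ABKMT} S.~Akshay, P.~Bouyer, S.~N.~Krishna, L.~Manasa, and A.~Trivedi. Stochastic timed games revisited. In \emph{MFCS}, 2016.

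\bibitem{ASSB} A.~Aziz, K.~Sanwal, V.~Singhal, and R.~Brayton. Model-checking continuous-time Markov chains. \emph{ACM Transactions on Computational Logic}, 1(1), 2000.

\bibitem{BHHK} C.~Baier, B.~Haverkort, H.~Hermanns, and J.-P.~Katoen. Reachability in continuous-time Markov reward decision processes. In \emph{Logic and Automata: History and Perspectives}, 2008.

\bibitem{BKNPS} N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A.~P\'erez, and M.~Shirmohammadi. On the complexity of value iteration. In \emph{ICALP}, 2019.

\bibitem{BCJ} J.~Berendsen, T.~Chen, and D.~N.~Jansen. Undecidability of cost-bounded reachability in priced probabilistic timed automata. In \emph{TAMC}, 2009.

\bibitem{BF} P.~Bouyer and V.~Forejt. Reachability in stochastic timed games. In \emph{ICALP}, 2009.

\bibitem{BDGORW} T.~Brihaye, L.~Doyen, G.~Geeraerts, J.~Ouaknine, J.-F.~Raskin, and J.~Worrell. On reachability for hybrid automata over bounded time. In \emph{ICALP}, 2011.

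\bibitem{Conway} J.~H.~Conway. Unpredictable iterations. In \emph{Proceedings of the Number Theory Conference}, Boulder, 1972.

\bibitem{DL} J.~Durand-Lose. Abstract geometrical computation 1: Embedding black hole computations with rational numbers. \emph{Fundamenta Informaticae}, 74(4), 2006.

\bibitem{Fu} H.~Fu. Maximal cost-bounded reachability probability on continuous-time Markov decision processes. arXiv:1310.2514, 2013.

\bibitem{HR} T.~A.~Henzinger and J.-F.~Raskin. Robust undecidability of timed and hybrid systems. In \emph{HSCC}, 2000.

\bibitem{MSS} R.~Majumdar, M.~Salamati, and S.~Soudjani. On decidability of time-bounded reachability in CTMDPs. In \emph{ICALP}, 2020. arXiv:2006.05498.

\bibitem{Minsky} M.~L.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{RS} M.~N.~Rabe and S.~Schewe. Finite optimal control for time-bounded reachability in CTMDPs and continuous-time Markov games. \emph{Acta Informatica}, 48, 2011.

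\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
By taking a disjoint union, we may assume that all given functions come from one CTMDP with at least one target state. In each case we add a new non-target state of type $\sigma$ and apply (\ref{eq:bellman}).

(i) A function $H\in\cF$ is given by a distribution over states. Give the new state one action with this distribution. The set $T_\sigma\cF$ is convex because $T_\sigma$ is affine.

(ii) Let $s,s'$ be non-target states of type $\sigma$. For $\min\{F_s,F_{s'}\}$, give the new state the actions of both. For $\lambda F_s+(1-\lambda)F_{s'}$, give it one action for each pair $(a,a')\in\mathrm{En}(s)\times\mathrm{En}(s')$, with distribution $\lambda\mathbf{P}(s,a,\cdot)+(1-\lambda)\mathbf{P}(s',a',\cdot)$. The minimum over pairs splits into two independent minima.

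(iii) The only action of the new state returns to that state with probability $\lambda$, and otherwise follows the distribution for $H$. Uniqueness holds because $T_\sigma$ is a contraction.
\end{proof}

\section{Proofs for Section~\ref{sec:embed}}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
(i) The set $\cF\cap\cE$ is convex and contains $0$. So for a large rational $M$ we can write $h_j=M(F_j-F_j')$ with $F_j,F_j'\in\cF\cap\cE$. Then $\frac12(F_j+F_j')+ch_j\in\cF$ for all rational $c$ with $|c|\le1/(2M)$. Take $Z:=\avg_j\frac12(F_j+F_j')$ and $\eta:=1/(2Mn)$.

(ii) Write $h=M(F-F')$ as above. Then $I_\sigma h=M(T_\sigma F-T_\sigma F')$, and both $T_\sigma F$ and $T_\sigma F'$ lie in $\cF_\sigma\cap\cE$. Their minimum lies in $\cF_\sigma$ and equals $T_\sigma F-(I_\sigma h)_+/M$. If $(I_\sigma h)_+\in\cE$, this minimum lies in $\cF\cap\cE$, so $(I_\sigma h)_+\in\cB(\cE)$.
\end{proof}

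\begin{proof}[Proof of Lemma~\ref{lem:sources}]
Write $\cB:=\cB(\cE_0)$. It contains $1=T_10$ and is closed under $I_1$ and $I_2$. We have
\[
I_2(x^jy^l)=\frac{x^jy^{l+1}}{l+1},\qquad
I_1(y^l)=xy^l+\frac{y^{l+1}}{l+1},\qquad
I_1(x^jy^l)=\frac{x^{j+1}y^l}{j+1}\quad(j\ge1).
\]
Hence $\cB$ contains all polynomials.

Let $\ell$ be $r-x$ or $r-y$, and let $Q$ be a polynomial that is positive on $\Omega$. The polynomial $yQ\ell$ is the image of a polynomial under $I_2$, and its positive part $yQ\ell_+$ lies in $\cE_0$. So $yQ\ell_+\in\cB$ by Lemma~\ref{lem:diff}(ii). Every polynomial is a difference of two positive ones, so this holds for all $Q$.

Now let $f$ be a source, and put $h:=\partial_y\partial_xf$. Then $h$ is a sum of a polynomial and of functions $yQ\ell_+$, so $h\in\cB$. Since $\partial_xf$ vanishes for $y=0$, we have $I_2h=\partial_xf$. Since $f$ and $\partial_xf$ vanish for $x=0$, we have $I_1\partial_xf=f$.
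\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:offset}]
The equation defining $S_\sigma$ is a linear differential equation along the path of integration. Solving it gives
\begin{align*}
S_2Z(x,y)&=e^{x+y/3}+\tfrac23\int_0^ye^{(y-y')/3}Z(x,y')\,\mathrm{d}y',\\
S_1H(1,2)&=e+\tfrac23\int_0^1e^{(1-x)/3}H(x,2)\,\mathrm{d}x+\tfrac23\int_0^2e^{(3-y)/3}H(0,y)\,\mathrm{d}y .
\end{align*}
Hence $(S_1S_2Z)(1,2)$ is a linear combination of $e$ and of the integrals
\[
\int_0^1e^{1+2x/3}\,\mathrm{d}x,\qquad
\iint_\Omega e^{(3-x-y)/3}Z,\qquad
\int_0^2(2-y)e^{(3-y)/3}Z(0,y)\,\mathrm{d}y .
\]
Substitute $Z=P+Qe^x$ and split along the grid of $P$. We obtain integrals of polynomials times $e^{\ell}$ over rational intervals and rectangles, where $\ell$ is a rational affine function with values in $[0,\frac53]$. Each such integral is a linear combination of the values of $e^\ell$ at the vertices, and so lies in $\Lambda$.
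\end{proof}

\end{document}
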